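# Gossip-Only Methods for Strongly Monotone Variational Inequalities: Linear Convergence Takes Θ(log log(1/ε)) Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study strongly monotone variational inequalities with heterogeneous data, exact local oracles and time-varying networks. In the decentralized local extragradient method of Beznosikov et al., a node remembers only the result of the last gossip step. We ask how far its rate can be improved if this feature is kept but the nodes gossip $r$ vectors. Between gossip steps we allow any number of oracle calls and any linear combinations, with coefficients common to all nodes.

We prove that every such method needs $\Omega(\log^{1+1/(2r)}(1/\varepsilon))$ iterations in the worst case to reach accuracy $\varepsilon$, already at condition number 3. We also construct methods that need $O(r\log^{1+1/r}(1/\varepsilon))$ iterations with $r$ vectors, and $O(\log(1/\varepsilon))$ iterations with $O(\log\log(1/\varepsilon))$ vectors. Thus $\Theta(\log\log(1/\varepsilon))$ vectors are necessary and sufficient, within this class, for a linear rate that is uniform in the dimension and the number of nodes.

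## 1 Introduction

When training data is spread over many devices, a common way to learn without collecting it is to alternate local computation with gossip, that is, weighted averaging between neighbors. For adversarial training and other equilibrium problems, the task is a variational inequality (VI). Each of $M$ nodes has an operator $F_m:\mathbb R^d\to\mathbb R^d$, and the nodes seek $z^*$ with

$$\langle F(z^*),z-z^*\rangle\ge0\quad\text{for all }z\in\mathbb R^d,\qquad F=\frac1M\sum_{m=1}^MF_m. \tag{1}$$

Equivalently, $F(z^*)=0$.

Beznosikov et al. [1] solve (1) by alternating a local extragradient step with a gossip step. Their analysis covers changing networks, local updates and Federated Learning. For strongly monotone $F$ and exact oracles, their bound on the squared error after $K$ iterations contains the term

$$\tilde O\left(\frac{L^2D^2\tau^2}{\mu^4p^2K^2}\right). \tag{2}$$

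Here $L$ and $\mu$ are the Lipschitz and monotonicity constants, $D$ measures heterogeneity, and $\tau/p$ is the mixing time of the network. Their experiments indicate that the dependence on $D$ is tight.

Methods based on gradient tracking or dual variables avoid such a term and converge linearly [3, 4]. They rely on *private memory*: some variables stay at the node and bypass the averaging. The method of [1] has none. This raises the question of whether private memory is needed, or whether it is enough to gossip a few more vectors, such as momentum buffers, old iterates or operator estimates.

**Our contributions.** We answer this question for *gossip-only* methods (Algorithm 1), which use oracle calls and linear combinations with common coefficients. All results concern strongly monotone VIs with exact oracles.

1. We prove that a method with $r$ vectors needs $\Omega\big(\frac\tau p\log^{1+1/(2r)}(1/\varepsilon)\big)$ iterations when $L\ge3\mu$ and $p\le3/4$. Stepsizes may be negative or adaptive, and local work is unlimited. The hard problem has a time-varying network, and its dimension and number of nodes are polynomial in $\log(1/\varepsilon)$.

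2. We construct a method with $r$ vectors whose complexity has exponent $1+1/r$ in $\log(1/\varepsilon)$. So the optimal exponent is $1+\Theta(1/r)$, and $2r+1$ vectors are strictly more powerful than $r$.

3. We construct a gossip-only extragradient method that converges linearly with $O(\log\log(1/\varepsilon))$ vectors. By the lower bound, this number has the optimal order.

## 2 Related Work

**Methods with one vector.** The closest impossibility results concern minimization. Qu and Li [5] rule out linear convergence for a class of one-vector methods with convergent stepsizes. Sundararajan, Van Scoy and Lessard [6, Corollary 6] show that no linear time-invariant method with one state vector is exact. Berahas et al. [7] reach accuracy $\varepsilon$ with one vector in $O(\log^2(1/\varepsilon))$ gossip steps, and repeated gossip is applied to saddle-point problems in [8]. Our upper bound for $r=1$ is the idea of [7]. We are not aware of an earlier lower bound that excludes linear convergence for every fixed number of gossiped vectors.

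**Unrestricted memory.** The standard lower bounds, such as [4, 9, 10], let nodes store everything they have seen. In the strongly convex or strongly monotone case they grow linearly in $\log(1/\varepsilon)$. Recent work on local extragradient [11, 12] sharpens the stochastic terms of [1], mainly for homogeneous data.

**Techniques.** Our algorithms use the difference estimators of SVRG [13] and SARAH [14], with reference points nested as in [15]. Mime [16] uses such differences for federated clients without persistent state. The geometric time scales in our lower bound are similar in spirit to the chronogram method for data structures [17].

## 3 Algorithms

**Definition 3.1 (Mixing matrix).** A mixing matrix is a symmetric, doubly stochastic $W\in[0,1]^{M\times M}$ with positive diagonal. Its nonzero off-diagonal entries are the edges of the current network.

Each node holds $r$ vectors in $\mathbb R^d$, called *registers*. An iteration has a local phase (lines 2–5) and a communication phase (line 6).

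```
Algorithm 1  Gossip-only method with r vectors
initialize: all registers of all nodes equal z^0
1: for k = 0, ..., K-1, at every node m, do
2:    start a list with the r registers of node m
3:    repeat finitely many times:
4:        form a linear combination q of the list; append F_m(q)
5:    form r linear combinations u_{m,1}, ..., u_{m,r} of the list
6:    set register j to  sum_i w^k_{m,i} u_{i,j},  j = 1, ..., r
output: the node average of a linear combination of the registers
```

The output is denoted by $\hat z^K$. The number of calls and all coefficients must be the same at all nodes. For the lower bound they are otherwise arbitrary. They may be random, and may even depend on the problem and on future mixing matrices. For the upper bounds they depend only on $k$, $r$, $\varepsilon$ and the constants in the assumptions.

With exact oracles, the method of [1] is a case of Algorithm 1 with $r=1$. Its variants with momentum or optimistic steps are also covered, provided that the additional variables are gossiped.

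We use the network condition of [1, 2], stated conditionally on the past.

**Assumption 3.2 (Expected consensus rate).** There are $p\in(0,1]$ and an integer $\tau\ge1$ such that, for every $l\ge0$ and $Z\in\mathbb R^{d\times M}$, given the history before iteration $l\tau$,

$$\mathbb E\|ZW^{l\tau}\cdots W^{(l+1)\tau-1}-\bar Z\|_F^2\le(1-p)\|Z-\bar Z\|_F^2.$$

Here every column of $\bar Z$ is the mean of the columns of $Z$.

## 4 Setting and Assumptions

We work in the strongly monotone setting of [1] with zero noise. A lower bound for this setting also applies when noise is permitted.

**Assumption 4.1 (Lipschitzness).** Every $F_m$ is $L$-Lipschitz.

**Assumption 4.2 (Strong monotonicity).** For some $\mu>0$ and all $z,z'$, we have $\langle F(z)-F(z'),z-z'\rangle\ge\mu\|z-z'\|^2$.

**Assumption 4.3 ($D$-heterogeneity).** For all $m$ and $z$, we have $\|F_m(z)-F(z)\|\le D$.

**Assumption 4.4 (Initial distance).** We have $\|z^0-z^*\|\le R_0$.

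## 5 Main Results

Let $D,R_0>0$, and put

$$\kappa=\frac L\mu,\qquad \ell_-=\ln\frac{\min\{R_0,D/L\}}{\varepsilon},\qquad \ell_+=\ln\frac{\max\{R_0,D/L\}}{\varepsilon}.$$

A method *reaches accuracy $\varepsilon$* if $\mathbb E\|\hat z^K-z^*\|^2\le\varepsilon^2$.

**Theorem 5.1 (Main theorem).** There are absolute constants $c,C>0$ such that the following holds whenever $\ell_-\ge C$.

- **Lower bound.** Let $\kappa\ge3$ and $p\le3/4$. There are a problem and a network satisfying Assumptions 3.2 and 4.1–4.4, with $M$ and $d$ polynomial in $\ell_-$, on which every gossip-only method with $r\ge1$ vectors that reaches accuracy $\varepsilon$ has
$$K\ge c\,\frac\tau p\,\ell_-^{\,1+1/(2r)}. \tag{3}$$

- **Upper bound for a given number of vectors.** For every $r\ge1$, some gossip-only method with $r$ vectors reaches accuracy $\varepsilon$ under Assumptions 3.2 and 4.1–4.4 with
$$K\le C\,\frac\tau p\,r\,(\kappa^2\ell_+)^{1+1/r}. \tag{4}$$

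- **Linear convergence.** Under the same assumptions, some gossip-only method with at most $C\ln(\kappa\ell_+)$ vectors reaches accuracy $\varepsilon$ with
$$K\le C\,\frac\tau p\,\kappa\ln(2\kappa)\,\ell_+. \tag{5}$$

The proof is in Appendices A and B.

Let $K_r(\varepsilon)$ be the least $K$ for which one gossip-only method with $r$ vectors reaches accuracy $\varepsilon$ on all admissible problems and networks, for all $M$ and $d$.

**Corollary 5.2.** Fix $L\ge3\mu$, $D,R_0>0$, $\tau$ and $p\le3/4$, and let $\varepsilon\to0$. The bound $K_{r}(\varepsilon)=O(\log(1/\varepsilon))$ requires $r=\Omega(\log\log(1/\varepsilon))$, and holds for some $r=O(\log\log(1/\varepsilon))$. Moreover,

$$\min_{r\ge1}\ rK_r(\varepsilon)=\Theta\left(\log\frac1\varepsilon\cdot\log\log\frac1\varepsilon\right).$$

*Proof.* The upper bounds follow from (5). By (3), a linear rate forces $\ell_-^{1/(2r)}=O(1)$. The last lower bound follows from $r\ell_-^{1/(2r)}\ge\frac12\ln\ell_-$. ∎

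The product $rK$ counts the vectors that a node gossips. The corollary therefore determines the cost of giving up private memory when the message size is constant over the run.

**Comparison with (2).** With the other parameters fixed, $r$ vectors replace the polynomial term (2) by $\exp(-\Omega(K^{1-1/(r+1)}))$. No choice of coefficients gives a worst-case error below $\exp(-O(K^{1-1/(2r+1)}))$. Heterogeneity causes this obstruction: if $D=0$, each node can solve the problem alone at a linear rate.

**Idea of the upper bounds.** Inserting $F_m(x)$ into a register creates disagreement of size $D$, which takes long to average out. If $g\approx F(a)$ is known at a nearby point $a$, inserting $g+F_m(x)-F_m(a)$ creates much less. However, gossip moves the local copies of $a$, so the subtracted value differs slightly from the one inserted earlier. These errors accumulate. We control them with reference points of geometrically increasing age.

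**Idea of the lower bound.** Fix a moment in the run and consider the accurate point reached $T$ gossip steps later. Its coarse information must already be in the registers, because inserting it later would leave too much disagreement. Its fine information cannot come from the registers. That information has so far been obtained only at points where the nodes disagreed, and our operator marks such answers in a way that later calls cannot undo.

The registers must therefore span a vector with the coarse information but without the fine information. Well-separated values of $T$ give linearly independent vectors of this kind.

In the hard problem, all nodes see isometric data. So (3) also covers nodes that compute their own coefficients by a common deterministic rule from inner products of their own vectors, as in a local line search.

## 6 Conclusion

For gossip-only methods on heterogeneous strongly monotone VIs, no fixed number of vectors gives a uniform linear rate, while $\Theta(\log\log(1/\varepsilon))$ vectors do. The separation is asymptotic, and we have not optimized the constants.

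For fixed $r$, the exact exponent between $1+1/(2r)$ and $1+1/r$ is not determined here. The lower bound uses general VI operators and time-varying weights. It does not cover minimization, saddle-point problems, static networks, arbitrary node-dependent coefficients, or coordinatewise nonlinear updates such as Adam.

## Appendix A. Proof of the Lower Bound

### A.1 The hard problem

Fix an integer $\ell\ge1024$ and put $n=\ell^2$.

**Network.** Let $\Gamma$ be a vector space over $\mathbb F_2$ with $n^3<|\Gamma|\le2n^3$. Choose $s_0,\dots,s_n\in\Gamma$ successively, each different from all sums of three earlier elements, with repetitions allowed. Then the sums $s_j+s_k$ with $j<k$ are nonzero and distinct.

The nodes are the pairs $m=(g,\varsigma)\in\Gamma\times\{\pm1\}$. For $0\le k<n$, let $\Pi_k$ be the permutation matrix that exchanges $(g,\varsigma)$ and $(g+s_k+s_{k+1},\varsigma)$. With $J=\mathbf 1\mathbf 1^\top/M$, put

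$$V_k=\tfrac12J+\tfrac12\Pi_k.$$

This is a mixing matrix, and $\|V_k-J\|=1/2$.

**Operators.** A point is $z=(x,y,e)$, where:

- $x=(x_a)_{0\le a\le\ell}$;
- $y=(y_{a,b,t})$ is indexed by $0\le a\le b\le\ell$ and $1\le t\le n$, so it has at most $\ell^4$ coordinates;
- $e=(e_g)_{g\in\Gamma}$ consists of blocks $e_g\in\mathbb R^{\ell+1}$.

Put $h_a=2^{-a-3}$, $\eta=1/(8\ell^2)$, $z^*=(h,0,0)$ and $z^0=0$. Define

$$\rho(z)=\|z-z^*\|,\qquad B_a(z)=\min\{1,(2-2^a\rho(z))_+\},\qquad P_t(z)=\Big(\sum_{0\le j<k<t}\|e_{s_j+s_k}\|^2\Big)^{1/2}.$$

Note that $B_a(z)>0$ exactly when $\rho(z)<2^{1-a}$.

Define $\phi(z)$ as follows. Its $x$-part and its block $e_0$ both equal $(h_aB_a(z))_a$. Its other $e$-blocks vanish. Its coordinate $y_{a,b,t}$ is

$$\eta\,B_a(z)\min\{2^{-b},P_t(z)\}.$$

The functions $B_a$ vary on non-overlapping ranges of $\rho$, so $(h_aB_a)_a$ is $1/8$-Lipschitz. Each $y$-coordinate is $2\eta$-Lipschitz because $a\le b$, so the $y$-part is $1/4$-Lipschitz. Hence $\phi$ is $1/2$-Lipschitz. Also $\|\phi\|\le2\|h\|+1/8\le1/2$.

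For $m=(g,\varsigma)$, let $U_m$ be the orthogonal involution that fixes $x$ and $y$ and replaces each block $e_{g'}$ by $\varsigma e_{g'+g}$. The average of the maps $U_m$ is $(x,y,e)\mapsto(x,y,0)$. Set

$$F_m(z)=z-U_m\phi(U_mz).$$

Every $F_m$ is $3/2$-Lipschitz and $1/2$-strongly monotone, and $\|F_m-F\|\le1$ everywhere. Since $U_mz^*=z^*$, $B_a(z^*)=1$ and $P_t(z^*)=0$, we have $F(z^*)=0$.

**Proposition A.1.** Run a gossip-only method with $r$ vectors on this problem. Suppose that the mixing matrices different from $I$ are $V_0,\dots,V_{\nu-1}$, in this order, where $\nu\le n$. If $\|\hat z^K-z^*\|<2^{-\ell-3}$, then $\nu\ge10^{-4}\ell^{1+1/(2r)}$.

We prove this in A.2–A.4. *Round $k$* is the part of the run in which exactly $k$ non-identity matrices have been applied. There are $N=\nu+1$ rounds, numbered from $0$.

### A.2 What a method can compute

Corresponding vectors at the different nodes always have the form $U_mw$ for one vector $w$. This holds initially, and common linear combinations preserve it. Oracle calls preserve it because $F_m(U_mq)=U_m(q-\phi(q))$. Gossip with $V_k$ also preserves it: the $x$- and $y$-parts of $w$ stay unchanged, while every $e$-block is halved and its index is shifted by $s_k+s_{k+1}$. From now on we follow $w$.

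Let $\mathcal Q_j$ be the list of queries made in round $j$. We assign weights $\lambda(q)$, indexed by queries, to every computed vector:

- the initial vectors have zero weights;
- linear combinations combine the weights;
- the answer $q-\phi(q)$ has the weights of $q$, together with weight $-1$ at $q$;
- gossip leaves the weights unchanged.

For a vector $w=(x,y,e)$ of round $k$, put $\omega_{a,j}=\sum_{q\in\mathcal Q_j}\lambda(q)B_a(q)$. Induction over these operations gives

$$x_a=h_a\sum_{j\le k}\omega_{a,j},\qquad (e_{s_j+s_k})_a=2^{j-k}h_a\,\omega_{a,j}\quad(j\le k), \tag{6}$$

and all other $e$-blocks vanish.

Write $P(w)=(\sum_{j<k}\|e_{s_j+s_k}\|^2)^{1/2}$, so that $P(w)\le\rho(w)$. By the choice of the $s_j$, we have $P_t(w)=P(w)$ if $k<t$, and $P_t(w)=0$ if $k\ge t$. The same induction therefore gives

$$y_{a,b,t}=\eta\sum_{j<t}\sum_{q\in\mathcal Q_j}\lambda(q)B_a(q)\min\{2^{-b},P(q)\}. \tag{7}$$

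For $t\le k$, define $X_{a,t}(w)=\sum_{j<t}\omega_{a,j}$.

**Lemma A.2.** Fix $t$. The vectors $(X_{a,t}(w))_{0\le a\le\ell}$, over all $w$ computed in rounds $k\ge t$, lie in a space of dimension at most $r$. Each such $w$ satisfies

$$h_a|1-X_{a,t}(w)|\le2\rho(w)+(2^{k-t+1}-2)P(w)\le2^{k-t+1}\rho(w). \tag{8}$$

*Proof.* Restrict all weights to queries made before round $t$. The restricted weights of $w$ are a linear combination of those of the $r$ registers at the start of round $t$. Since $X_{a,t}$ is linear in them, the first claim follows.

By (6), both $h_a|1-\sum_{j\le k}\omega_{a,j}|$ and $h_a|\omega_{a,k}|$ are at most $\rho(w)$. For $t\le j<k$, we have $h_a|\omega_{a,j}|\le2^{k-j}P(w)$. Summing gives (8). ∎

### A.3 A round with steady progress

For $0\le k\le N$, let $A(k)$ be the largest $a\le\ell$ such that $B_a(q)>0$ for some query made before round $k$. Put $A(k)=0$ if there is none. Thus $A$ is nondecreasing and $A(0)=0$.

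If $A(N)<\ell$, the output has $x_\ell=0$ by (6), and its error is at least $h_\ell$. So the hypothesis of Proposition A.1 gives $A(N)=\ell$.

If $A(k)<\ell$, apply (8) with $t=k$ and $a=A(k)+1$. Then $X_{a,k}=0$, so every query $q$ of round $k$ has $\rho(q)\ge2^{-A(k)-5}$. Consequently,

$$A(k+1)\le A(k)+5. \tag{9}$$

Put $\beta=\ell/(8N)$. By (9), $\beta\le5/8$.

**Lemma A.3.** There is a round $t$ with $\ell/4\le A(t)\le3\ell/4$ such that, for all integers $1\le T\le\ell/20$,

$$A(t+T)-A(t)\ge\beta T,\qquad A(t)-A(t-T)\ge\beta T-5. \tag{10}$$

*Proof.* Call an interval $[i,j]\subseteq[0,N]$ with integer endpoints *slow* if $A(j)-A(i)<\beta(j-i)$. Take a minimal family of slow intervals that has the same union as all of them. It covers each unit interval at most twice. So the total increase of $A$ over the covered unit intervals is at most $2\beta N=\ell/4$.

By (9), the unit intervals $[t,t+1]$ with $\ell/4\le A(t)\le3\ell/4$ carry an increase of at least $\ell/2-5>\ell/4$. One of them therefore lies in no slow interval. For this $t$, (9) gives $t\ge\ell/20$ and $N-t\ge\ell/20$. Neither $[t,t+T]$ nor $[t-T,t+1]$ is slow, which together with (9) proves (10). ∎

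### A.4 Counting registers

Fix this $t$. Put $T_0=\lfloor\ell/20\rfloor$ and $T_{j+1}=\lfloor\beta T_j/2\rfloor$.

**Lemma A.4.** Either $T_{2r}<12$ or $T_{2r-1}<4\log_2\ell$.

*Proof.* Suppose that neither holds. Then $T_0>\dots>T_{2r}\ge12$, and in particular $r+1\le\ell$. Put $a_j=A(t)-T_{2j}$ for $0\le j\le r$.

For $0\le i<r$, (10) gives $A(t+T_{2i})\ge A(t)+2T_{2i+1}$. So some query $q_i$ in rounds $t,\dots,t+T_{2i}-1$ satisfies

$$\rho(q_i)<2^{1-A(t)-2T_{2i+1}}. \tag{11}$$

Since $A(t+1)>A(t)$, some query $q_r$ of round $t$ has $\rho(q_r)<2^{-A(t)}$.

Consider the matrix $X_{ij}=X_{a_j,t}(q_i)$ for $0\le i,j\le r$. By Lemma A.2, its rank is at most $r$. We show that it is close to a triangular matrix of ones.

*Entries with $j\le i$.* If $i<r$, then (8), (11) and $a_j\le A(t)-T_{2i}$ give

$$|1-X_{ij}|\le2^{T_{2i}}\rho(q_i)/h_{a_j}\le2^{4-2T_{2i+1}}.$$

In the last row, (8) gives $|1-X_{rj}|\le2^{4-T_{2j}}$.

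*Entries with $j>i$.* Put $S=T_{2i+1}$, $a'=A(t-S)+1$ and $b=A(t)+S+4$. Then $a_j\le b\le\ell$. By (10),

$$a'\le A(t)-2T_{2i+2}+6\le a_j-6.$$

Let $q$ be any query made before round $t$ with $B_{a_j}(q)>0$. Since $a_j>A(t-S)$, it was made in round $t-S$ or later. Also $X_{a',t-S}(q)=0$ by the definition of $a'$. Thus (8) gives

$$h_{a'}\le2\rho(q)+2^SP(q).$$

Here $2\rho(q)<2^{2-a_j}\le h_{a'}/2$, so $P(q)\ge2^{-a'-4-S}\ge2^{-b}$.

Hence, in (7) with $a=a_j$, the minimum equals $2^{-b}$ in every nonzero term. The coordinate $y_{a_j,b,t}$ of $q_i$ is therefore exactly $\eta2^{-b}X_{ij}$. Its absolute value is at most $\rho(q_i)$, and (11) yields

$$|X_{ij}|\le2^{8-S}\ell^2.$$

*Rank.* Let $\Lambda_{ij}=1$ for $j\le i$ and $\Lambda_{ij}=0$ otherwise. In rows $i<r$, every entry of $X-\Lambda$ has absolute value at most $256/\ell^2$, because $T_{2i+1}\ge4\log_2\ell$. These rows have absolute sums at most $256/\ell\le1/4$. The last row has absolute sum at most $2^{5-12}$.

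In the maximum row-sum norm we thus have $\|X-\Lambda\|\le1/4$, while $\|\Lambda^{-1}\|\le2$. So $X$ has rank $r+1$, a contradiction. ∎

*Proof of Proposition A.1.* The recursion gives $T_j\ge(\beta/2)^j\ell/20-2$. By Lemma A.4,

$$(\beta/2)^{2r}\le\frac{280}{\ell}\qquad\text{or}\qquad(\beta/2)^{2r-1}\le\frac{100\log_2\ell}{\ell}\le300\,r\,\ell^{-(2r-1)/(2r)}.$$

The last step uses $\log_2\ell\le3r\ell^{1/(2r)}$. In both cases $\beta\le600\,\ell^{-1/(2r)}$, so $N\ge\ell^{1+1/(2r)}/4800$. Finally, $N\ge\ell/5\ge2$ gives $\nu\ge N/2$. ∎

### A.5 Proof of (3)

Put $R=\min\{R_0,D/L\}$ and $\ell=\lfloor\log_2(R/\varepsilon)\rfloor-4$. Replace $F_m(z)$ by $\frac23LR\,F_m(z/R)$. Since $\mu\le L/3$, Assumptions 4.1–4.4 hold. Rescaling maps gossip-only methods to gossip-only methods. We have $M=O(\ell^6)$ and $d=O(\ell^7)$.

At the last iteration of each block of length $\tau$, toss an independent coin with success probability $4p/3$. On success, use the next matrix of the list $V_0,\dots,V_{n-1}$, repeated cyclically. At all other iterations use $I$. Since $\|V_k-J\|^2=1/4$, Assumption 3.2 holds. For $p=3/4$ this network is deterministic.

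The number $\nu$ of successes has mean at most $4pK/(3\tau)$. If (3) fails for a sufficiently small $c$, Markov's inequality gives $\nu<10^{-4}\ell^{1+1/(2r)}\le n$ with probability at least $1/2$. On this event, Proposition A.1 gives an error of at least $R2^{-\ell-3}\ge2\varepsilon$. The mean squared error is then at least $2\varepsilon^2$. ∎

## Appendix B. Proof of the Upper Bounds

### B.1 Transferring an operator value

For a register $u=(u_m)_m$ with node average $\bar u$, put $|u|=(\mathbb E\frac1M\sum_m\|u_m\|^2)^{1/2}$. A single vector is identified with a constant family.

A *tick* consists of $\tau\lceil2/p\rceil\le3\tau/p$ iterations. Our methods compute only between ticks. During a tick, $\bar u$ is preserved and $|u-\bar u|$ is multiplied by at most $e^{-1}$, by Assumption 3.2. In particular, $|u-z^*|$ does not increase.

A *pair* $(a,g)$ consists of two registers, holding a point and an estimate of $F$ at that point. Its *defect* is

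$$\operatorname{def}(a,g)=|a-\bar a|+\tfrac1L|g-\bar g|+\tfrac1L|\bar g-F(\bar a)|.$$

Gossip does not increase the defect.

A *transfer with delay $t$* from a source pair $(a,g)$ to a target $x$ has three stages:

1. Wait $t$ ticks.
2. Set $v_m=g_m+F_m(x_m)-F_m(a_m)$.
3. Wait $t$ ticks and return the pair $(x,v)$.

We also allow an *empty source*, which has defect zero and for which $v_m=F_m(x_m)$.

**Lemma B.1.** Suppose that $|x-z^*|\le\delta$ and $|a-z^*|\le\delta$ at the start of a transfer. For an empty source, replace the second condition by $D/L\le\delta$. Then the returned pair has defect at most $\operatorname{def}(a,g)+4\delta e^{-t}$.

*Proof.* At stage 2 we have $|x-\bar x|\le\delta e^{-t}$. Lipschitzness gives

$$|\bar v-F(\bar x)|\le|\bar g-F(\bar a)|+L|a-\bar a|+L\delta e^{-t},\qquad |v-\bar v|\le|g-\bar g|+2L\delta.$$

For an empty source the same bounds hold without the source terms, because $|v-\bar v|\le|v-F(\bar x)|\le L|x-\bar x|+D$. Stage 3 multiplies the disagreements by at most $e^{-t}$. Adding the three terms of the defect proves the claim. ∎

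### B.2 The outer iteration

Start from $x_0=z^0$. In *step* $s$ we obtain a pair $(a_s,g_s)$ by a transfer to $x_s$, so $\bar a_s=\bar x_s$. We then apply one of two rules.

- **Forward rule.** Put $\gamma=\mu/L^2$ and $\alpha=1/(4\kappa^2)$. Set $x_{s+1}=a_s-\gamma g_s$.
- **Extragradient rule.** Put $\gamma=1/(4L)$ and $\alpha=1/(40\kappa)$. Set $x_{s+1}=a_s-\gamma g_s$ for even $s$, and $x_{s+1}=a_{s-1}-\gamma g_s$ for odd $s$.

In this appendix, $R=\max\{R_0,D/L\}$ and $\delta_s=Re^{-\alpha s}$.

**Lemma B.2.** If $\operatorname{def}(a_u,g_u)\le\alpha\delta_u$ for all $u<s$, then $|x_u-z^*|\le2\delta_u$ for all $u\le s$.

*Proof.* For the forward rule, $I-\gamma F$ has Lipschitz constant at most $\sqrt{1-\kappa^{-2}}\le1-2\alpha$. Also $x_{u+1}$ is within $\alpha\delta_u$ of $\bar x_u-\gamma F(\bar x_u)$. Induction gives $|x_u-z^*|\le\delta_u$.

For an exact extragradient step $z'=z-\gamma F(z)$, $z''=z-\gamma F(z')$, the standard estimate is

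$$\|z''-z^*\|^2\le\|z-z^*\|^2-2\gamma\mu\|z'-z^*\|^2-(1-\gamma^2L^2)\|z-z'\|^2\le(1-\gamma\mu)\|z-z^*\|^2.$$

So the distance is multiplied by at most $1-5\alpha$.

Let $u$ be even with $|x_u-z^*|\le\delta_u$, and take $z=\bar x_u$. Then $|x_{u+1}-z'|\le\alpha\delta_u$, which gives $|x_{u+1}-z^*|\le(\frac54+\alpha)\delta_u\le2\delta_{u+1}$. Furthermore,

$$|x_{u+2}-z''|\le|a_u-\bar a_u|+\gamma|g_{u+1}-F(\bar x_{u+1})|+\gamma L|\bar x_{u+1}-z'|\le\tfrac32\alpha\delta_u.$$

Hence $|x_{u+2}-z^*|\le(1-\frac72\alpha)\delta_u\le\delta_{u+2}$. ∎

It suffices to run $S=\lceil\alpha^{-1}\ln(2R/\varepsilon)\rceil$ steps while maintaining

$$\operatorname{def}(a_s,g_s)\le\alpha\delta_s. \tag{12}$$

We verify (12) by induction on $s$. The pair $(a_s,g_s)$ descends from an empty source through a chain of transfers. Give a pair the *index* $u$ if its target was $x_u$, and give the empty source index $0$. Lemmas B.1 and B.2 imply the following rule:

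> A transfer in this chain with delay $t$, whose source and target have indices in $[s-N,s]$, adds at most $8\delta_se^{\alpha N-t}$ to the defect. $\qquad(13)$

### B.3 Proof of (4)

Use the forward rule, so that $S=O(\kappa^2\ell_+)$. We may assume $r\le\lceil\log_2S\rceil$, since otherwise we can leave registers unused. Put $H=\lceil S^{1/r}\rceil\ge2$ and $w=\lceil\ln(8rS/\alpha)\rceil$. Then $w=O(rH)$.

**Schedule for even $r=2n$.** Put $N_j=H^j$. Keep pairs $\mathsf P_0,\dots,\mathsf P_{n-1}$, and let $\mathsf P_n$ be the empty source. In step $s$, go through $i=n-1,\dots,0$. Whenever $N_{2i}$ divides $s$, replace $\mathsf P_i$ by the result of a transfer to $x_s$:

- if $N_{2i+1}$ divides $s$, the source is $\mathsf P_{i+1}$, and the transfer has *type* $2i+1$;
- otherwise the source is the old $\mathsf P_i$, and the transfer has *type* $2i$.

A transfer of type $j$ has delay $\min\{N_{j+1},S\}+w$. The new $\mathsf P_0$ is $(a_s,g_s)$.

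**Registers.** The target $x_s=a_{s-1}-\gamma g_{s-1}$ is a linear combination of the registers of $\mathsf P_0$, which is replaced last. Initially $\mathsf P_0=(z^0,0)$. Gossip commutes with linear combinations, so the target needs no register of its own. Each new pair overwrites the old one at stage 2 of its transfer. Thus $2n$ registers suffice.

**Schedule for odd $r=2n-1$.** Use the same rules with $N_0=1$ and $N_j=H^{j-1}$ for $j\ge1$. Type $0$ never occurs, so $\mathsf P_0$ is never a source. We store only its combination $a-\gamma g$, which saves one register.

**Defect.** Consider a transfer of type $j\in\{2i,2i+1\}$ in the chain of step $s$. Its source index is at least the last multiple of $N_{j+1}$ not exceeding its target index. For the empty source this uses $S\le N_{2n}$.

At the next multiple of $N_{2i+1}$, the pairs $\mathsf P_i,\dots,\mathsf P_0$ are all rebuilt from $\mathsf P_{i+1}$, so the transfer leaves the chain. Hence its source index, its target index and $s$ lie in one block of $N_{j+1}$ consecutive steps.

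Apply (13) with $N=\min\{N_{j+1},S\}$. The transfer adds at most $8\delta_se^{-w}$ to the defect. There are at most $rS$ transfers in total, so (12) holds.

**Time.** Type $j$ occurs at most $S/N_j+1$ times. The number of ticks is therefore at most

$$2\sum_{j<2n}(S/N_j+1)\big(\min\{N_{j+1},S\}+w\big)=O(rSH+Sw)=O(rS^{1+1/r}).$$

This proves (4). ∎

### B.4 Proof of (5)

Use the extragradient rule, so that $S=O(\kappa\ell_+)$. Transfers now run in parallel. Put $n=\lceil\log_2S\rceil$ and $w=\lceil\ln(16/\alpha)\rceil+1$. Every step lasts $2w$ ticks.

**Schedule.** There are levels $i=0,\dots,n$. Whenever $2^i$ divides $s$, level $i$ starts a transfer to a copy of $x_s$ with delay $2^iw$. This transfer lasts exactly $2^i$ steps. Its source is the pair most recently completed by level $i+1$, or the empty source if there is none. Level $i+1$ completes no new pair before this transfer ends. Level $0$ supplies $(a_s,g_s)$.

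**Registers.** Each level stores one completed pair and one pair in progress. With one more register for $a_{s-1}$, the total is $4n+5=O(\ln(\kappa\ell_+))$.

**Defect.** The chain of step $s$ has at most one transfer per level. A level-$i$ transfer with target index $u$ has source index greater than $u-2^{i+2}$. This includes the empty source, which is used only when $u<2^{i+1}$.

Summing along the chain, the source index at level $i$ exceeds $s-2^{i+3}$. Since $8\alpha\le1$, rule (13) gives

$$\operatorname{def}(a_s,g_s)\le8\delta_s\sum_{i\ge0}e^{-2^i(w-1)}\le16\,\delta_se^{-(w-1)}\le\alpha\delta_s.$$

So (12) holds.

**Time.** The method takes $2wS=O(\kappa\ln(2\kappa)\,\ell_+)$ ticks, which proves (5). ∎
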